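# On the Steiner 2-edge connected subgraph polytope of Halin graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahjoub and Pesneau described the Steiner 2-edge connected subgraph polytope of wheels with multiple spokes. We extend this to Halin graphs with multiple spokes under either of two conditions: all terminals lie on the outer cycle, or every outer edge contained in a nontrivial 3-edge cutset joins two terminals. The second condition is void on wheels and does not restrict the inner nodes. The description uses two new classes of inequalities, and its nontrivial facets have coefficients 0, 1 and 2. For terminals on the outer cycle, it extends to all 2-node connected plane graphs with a series-parallel weak dual. We also show that bounded coefficients cannot suffice for arbitrary terminal sets: there are cubic Halin graphs, with the inner nodes as terminals, that have facets with exponentially large coefficients.

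**Keywords.** Polytope, Steiner 2-edge connected graph, Halin graph, planar duality, facet.

**Mathematics Subject Classification.** 05C85, 90C27, 90C57.

## 1. Introduction

A communication network should keep its important sites connected after the failure of any one link, while other sites need only be used when this saves cost. Let $G=(V,E)$ be a graph, possibly with parallel edges, and let $S\subseteq V$, $|S|\ge2$, be a set of *terminals*. The *Steiner 2-edge connected subgraph problem* asks for a cheapest edge set containing two edge-disjoint paths between any two terminals.

For $W\subseteq V$, the *cut* $\delta(W)$ consists of the edges with exactly one end in $W$. It is a *Steiner cut* if it separates two terminals. Write $x(F)=\sum_{e\in F}x(e)$. The incidence vectors of the feasible edge sets, called *solutions*, are the integer points satisfying the *Steiner cut* and *trivial inequalities*

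$$x(\delta(W))\ge2\quad\text{for every Steiner cut }\delta(W),\tag{1.1}$$

$$0\le x(e)\le1\quad\text{for every }e\in E.\tag{1.2}$$

Their convex hull is denoted by $\mathrm{STECSP}(G,S)$.

A *Halin graph* is a plane graph formed by a tree $T$ without nodes of degree two and an outer cycle $C$ through the leaves of $T$. The leaves are the *outer nodes* and the other nodes are *inner*. An edge of $T$ is a *spoke* if it has an outer end, and an *inner edge* otherwise. Let $\mathcal H$ be the class of Halin graphs in which spokes may be multiple, and let $\Gamma$ be the subclass with one inner node, the *hub*. For an inner edge $t$, the cut $N(t)$ between the two components of $T-t$ consists of $t$ and two edges of $C$. The edges of $C$ occurring in these cuts are called *crossing edges*.

Inequalities (1.1) and (1.2) describe the polytope of a series-parallel graph. This is due to Mahjoub [12] for $S=V$ and to Baïou and Mahjoub [2] in general. Barahona and Mahjoub [4] treated Halin graphs with $S=V$. Mahjoub and Pesneau [13, Theorem 3.1] introduced the generalized Steiner $F$-partition inequalities and described the polytope on $\Gamma$ for every $S$. By composition, they also covered the Halin graphs in which all inner nodes and all ends of crossing edges are terminals. They gave an example showing that their inequalities do not suffice in general. We know of no later description for further terminal sets in Halin graphs. Related polytopes are studied by Baïou and Correa [1] and by Bruckamp, Chimani and Juhnke [7]. The theorem of Kolman, Koutecký and Tiwary [11] gives an extended formulation of linear size when the treewidth is bounded, but does not identify the inequalities in the edge variables.

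We describe $\mathrm{STECSP}(G,S)$ for $G\in\mathcal H$ under either of the following conditions.

- **(A)** Every terminal is an outer node.
- **(B)** Both ends of every crossing edge are terminals.

Condition (B) always holds on $\Gamma$. For the other graphs of $\mathcal H$, it removes from the hypothesis of [13] every requirement on inner nodes. In contrast, if one keeps that requirement and removes (B), the coefficients of the facets can grow exponentially.

Section 2 introduces the inequalities. Section 3 proves the description, together with an extension of case (A) to a larger class of plane graphs. Section 4 constructs the facets with large coefficients. Section 5 deals with separation, and Section 6 contains concluding remarks.

We close this section with some terminology. An edge set *covers* the ends of its edges. It is *2-edge connected* if it forms a 2-edge connected graph on the nodes it covers. Every solution contains a 2-edge connected solution. A random edge set $H$ is *carried by* $x$ if $\Pr(e\in H)\le x(e)$ for all $e$. Supersets of solutions are solutions, so a vector $x\in[0,1]^E$ lies in $\mathrm{STECSP}(G,S)$ if and only if it carries a random solution.

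We identify the edges of a connected plane graph with those of its dual. Minimal cuts are then the dual cycles, and cuts are the dual edge sets with all degrees even. The *weak dual* is the dual without the node of the outer face. *Series-parallel* means having no $K_4$ minor.

## 2. Ring and tree inequalities

### 2.1. Ring inequalities

Let $G$ be a 2-node connected plane graph with outer cycle $C$, and let $S$ be arbitrary. Take a cut $\delta(V_0)$ and a subset $F\subseteq\delta(V_0)$ of odd size. For each $e\in F$, take a minimal Steiner cut $B_e$ that contains $e$ and meets $C$. The corresponding *ring inequality* is

$$x(\delta(V_0)\setminus F)+\sum_{e\in F}x(B_e\setminus\{e\})\ge|F|+1.\tag{2.1}$$

**Theorem 2.1.** *Inequality (2.1) is valid for $\mathrm{STECSP}(G,S)$.*

*Proof.* Let $H$ be a 2-edge connected solution, and let $U$ be the set of faces of $G$ contained in the outer face of $H$. Let $J\subseteq H$ consist of the edges with exactly one side in $U$. As a cut of the dual, $J$ meets every cut of $G$ in an even number of edges.

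The dual cycle $B_e$ passes through the outer face, which is in $U$. It also contains an edge of $H$. That edge lies on a cycle of $H$, so one of its sides is not in $U$. Hence $|J\cap B_e|\ge2$.

The left-hand side of (2.1), evaluated at $J$, is therefore at least $|F|$. Equality would force $J\cap\delta(V_0)=F$, contrary to parity. Thus $J$ satisfies (2.1), and so does every superset of $J$. $\square$

This argument combines cut inequalities with the parity inequality for even subgraphs [3]. The generalized Steiner $F$-partition inequalities needed on $\Gamma$ in [13, (2.4)] are the case where $V_0$ is the hub and the $B_e$ are the cuts around the outer parts containing terminals.

### 2.2. Tree inequalities

Let $G\in\mathcal H$, let $v$ be an inner terminal, and let $W\ni v$ be a set of inner nodes inducing a subtree. A *$W$-partition* is a partition $V_1,\dots,V_m$ of $V\setminus W$, $m\ge2$, such that each part is a union of components of $T-W$ and its outer nodes are consecutive on $C$. We number the parts cyclically and let $c_i$ be the edge of $C$ from $V_i$ to $V_{i+1}$.

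Suppose that $V_2,\dots,V_m$ contain terminals and that $e$ joins $W$ to $V_1$. With $K=\{c_2,\dots,c_{m-1}\}$, consider

$$x(\delta(W)\setminus\{e\})+x(K)\ge|K|+1.\tag{2.2}$$

This is a Steiner $F$-partition inequality [12, 13] with $F=\{e,c_1,c_m\}$.

Suppose instead that all parts contain terminals. Let $K$ be any set of edges $c_i$ for which $V_i\cup V_{i+1}$ lies in a single component of $T-v$. The corresponding *tree inequality* is

$$x(\delta(W))+x(K)\ge|K|+2.\tag{2.3}$$

**Theorem 2.2.** *Inequalities (2.2) and (2.3) are valid for $\mathrm{STECSP}(G,S)$.*

*Proof.* Let $H$ be a solution and put $k=|K\setminus H|$. If $k=0$, both inequalities follow from the Steiner cut $\delta(W)$.

A part $V_i$ containing a terminal is joined to $W$ by at least $|\{c_{i-1},c_i\}\setminus H|$ edges of $H$. Summing, we find at least $2k$ edges of $H$ in $\delta(W)\setminus\{e\}$ in the case of (2.2), and in $\delta(W)$ in the case of (2.3). This leaves only (2.3) with $k=1$.

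Let $c_i$ be the missing edge, and let $X$ be the component of $T-v$ containing $V_i\cup V_{i+1}$. At least two edges of $H\cap\delta(W)$ lead to $V_i\cup V_{i+1}$. The set $X$ is joined to $v$ by a single inner edge, so the Steiner cut $\delta(W\setminus X)$ supplies a third edge of $H\cap\delta(W)$, with no end in $X$. $\square$

Tree inequalities are needed even when all outer nodes are terminals. Take the prism with outer cycle $u_1u_2u_3u_4$, inner edge $vv'$ and spokes $v'u_1,v'u_2,vu_3,vu_4$. Let $S=V\setminus\{v'\}$. Put $x=1/2$ on the spokes and on $u_1u_2$, and $x=1$ elsewhere.

This vector dominates the average of two cycles through all outer nodes, so it satisfies (2.1). One checks (1.1) and (2.2) directly. However, (2.3) with $W=\{v,v'\}$ and $K=\{u_1u_2\}$ would require $5/2\ge3$.

## 3. The polytope STECSP(G, S) on $\mathcal H$

Our main result is the following.

**Theorem 3.1.** *Let $G\in\mathcal H$, and let $S$ satisfy (A) or (B). Then $\mathrm{STECSP}(G,S)$ is given by the trivial and Steiner cut inequalities together with (2.1), (2.2) and (2.3).*

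Under (A) there are no inequalities (2.2) or (2.3), and we prove more.

**Theorem 3.2.** *Let $G$ be a 2-node connected plane graph whose weak dual is series-parallel, and suppose that all terminals lie on its outer cycle. Then $\mathrm{STECSP}(G,S)$ is given by the trivial, Steiner cut and ring inequalities.*

For $G\in\mathcal H$, the spokes form a Hamilton cycle of the weak dual, and the inner edges are noncrossing chords. The weak dual is thus outerplanar, and Theorem 3.2 contains case (A). Neither proof uses the description in [13].

If $R\subseteq V(C)$ and $|R|\ge2$, the paths into which $R$ divides $C$ are called *gaps*.

### 3.1. Terminals on the outer cycle

We use the theorem of Boulala and Uhry [6]: the stable set polytope of a series-parallel graph is given by $0\le z\le1$, the inequalities $z_f+z_g\le1$ for its edges $fg$, and $z(V(Q))\le(|V(Q)|-1)/2$ for its odd cycles $Q$. Theorem 3.2 follows from Theorem 2.1 and the next lemma.

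**Lemma 3.1.** *Let $G$ be a 2-node connected plane graph with outer cycle $C$ and series-parallel weak dual $D$. Let $R\subseteq V(C)$, $|R|\ge2$, and let $x$ satisfy (1.1), (1.2) and (2.1) for the terminal set $R$. Then $x$ carries a random solution $J$ for $R$ such that*

1. *$J$ meets every cut in an even number of edges;*
2. *$\Pr(c\in J)=x(c)$ for every $c\in C$ with both ends in $R$.*

*Proof.* In the dual, split the node of the outer face into nodes $o_1,\dots,o_{|R|}$, where $o_i$ receives the edges of the $i$th gap. Let $O$ be the set of these nodes. A *link* is a path joining two nodes of $O$ and containing no other node of $O$. A minimal Steiner cut meets $C$ in two edges from different gaps, and the links are exactly the minimal Steiner cuts.

Regard $x$ as a length function, so that every link has length at least 2. Give a node the *label* $i$ if its distance from $o_i$ is less than 1. No node receives two labels. Put

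$$z_f=\max\{0,\,1-\operatorname{dist}(O,f)\}.$$

Then $f$ is labelled exactly when $z_f>0$, and $|z_f-z_g|\le x(e)$ for every edge $e=fg$.

Call an edge $e=fg$ of $D$ a *conflict* if its ends have two different labels. Shortest paths from $O$ to $f$ and to $g$ are then disjoint, and together with $e$ they form a link $B_e$. We have

$$x(B_e\setminus\{e\})=2-z_f-z_g,\qquad\text{hence}\qquad z_f+z_g\le x(e)\le1.\tag{3.1}$$

Obtain $D'$ from $D$ by subdividing every other edge $e=fg$ with a node $b_e$, and put

$$z_{b_e}=\max\{0,\,1-\tfrac12(x(e)+z_f+z_g)\}.$$

The graph $D'$ is series-parallel. Its edge inequalities hold by (3.1) and by $|z_f-z_g|\le x(e)$.

Let $Q$ be an odd cycle of $D'$. If $z$ vanishes at a node of $Q$, the inequality for $Q$ follows from the edge inequalities. Otherwise, let $Z=\delta(V_0)$ be the corresponding cycle of $D$, and let $F$ be its set of conflicts. As $|V(Q)|=|F|+2|Z\setminus F|$, the size of $F$ is odd. By (3.1) and (2.1),

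$$\begin{aligned}
z(V(Q))&=\tfrac12\sum_{fg\in F}(z_f+z_g)+|Z\setminus F|-\tfrac12x(Z\setminus F)\\
&=|Z|-\tfrac12\Big(x(Z\setminus F)+\sum_{e\in F}x(B_e\setminus\{e\})\Big)\\
&\le\tfrac12(|V(Q)|-1).
\end{aligned}$$

By [6], there is a random stable set of $D'$ containing each node $f$ with probability $z_f$. Let $U$ consist of $O$ and the nodes of $D$ in this set. Let $J$ be the set of dual edges with exactly one end in $U$. Then (1) holds.

All nodes of $U$ are labelled, and no conflict has both ends in $U$. An edge at $o_i$ cannot lead to a node with another label, since this would give a link of length less than 2. Thus every link leaves $U$ and returns to it, and $J$ is a solution.

For a conflict $e=fg$, we have $\Pr(e\in J)=z_f+z_g\le x(e)$. For any other edge $e=fg$ of $D$,

$$\Pr(e\in J)=2\Pr(f\in U\text{ or }g\in U)-z_f-z_g\le2(1-z_{b_e})-z_f-z_g\le x(e).$$

Finally, for $c=o_if\in C$, we have $\Pr(c\in J)=\operatorname{dist}(O,f)\le x(c)$. If both ends of $c$ in $G$ belong to $R$, then $c$ is the only edge at $o_i$. A path to $f$ from another node of $O$ has length at least $2-x(c)\ge x(c)$. This proves (2). $\square$

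### 3.2. Structural properties

Consider a graph of $\Gamma$ with hub $w$, and a set $R$ of at least two outer nodes. A spoke *touches* a gap if its outer end lies on that gap, possibly as an end. For a vector $x$, a gap $\gamma$ and a spoke $e$, put

$$\zeta(\gamma)=\max_{c\in\gamma}(1-x(c)),\qquad \sigma(e)=\sum_{\gamma\text{ not touched by }e}\zeta(\gamma).$$

The following lemma shows how often the hub can be covered.

**Lemma 3.2.** *Let $G\in\Gamma$ and $x\in\mathrm{STECSP}(G,R)$. Then $x$ carries a random 2-edge connected solution for $R$ whose probability $p$ of covering $w$ satisfies*

1. *$p\ge x(e)$ for every spoke $e$ with $x(\delta(w)\setminus\{e\})-\sigma(e)\ge x(e)$;*
2. *$p=1$ if $x(\delta(w))\ge2$ and $x(\delta(w)\setminus\{e\})-\sigma(e)\ge1$ for all spokes $e$.*

*Proof.* Among the random solutions carried by $x$, maximize the probability $p$ of being a solution for $R\cup\{w\}$. Subject to this, minimize the expected number of edges. Every outcome of positive probability is then either $C$ or a minimal solution for $R\cup\{w\}$, and so is 2-edge connected.

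We may assume $p<1$, so that $C$ is an outcome. Each replacement of outcomes below is performed with a sufficiently small probability.

For a subpath $I$ of a gap with at least one edge, a *detour around $I$* is a cycle obtained from $C$ by replacing $I$ with one spoke at each of its ends. We first show that every outcome $H\ne C$ is a detour or consists of $C$ and two spokes.

If $C\subseteq H$, this follows from minimality. Otherwise, the outer nodes covered by $H$ divide $C$ into paths. Call those not contained in $H$ *holes*. Each hole lies in a gap, and a node that is an end of $j$ holes is incident with at least $j$ spokes of $H$. We can therefore replace all holes of $C$ by pairwise disjoint pairs of spokes of $H$. The result is a closed trail through $R\cup\{w\}$, which equals $H$ by minimality. If there were two or more holes, we could transfer one of them, with its two spokes, from $H$ to the outcome $C$. This would preserve all edge probabilities and increase $p$. So $H$ is a detour.

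Call an edge *slack* if its probability is less than its value in $x$. Two slack spokes could be added to $C$, increasing $p$, so there is at most one. If there is none, then $x(\delta(w))=2p<2$ and $x(e)\le p$ for all spokes, and both assertions hold.

Suppose that $e$ is the only slack spoke. No replacement can preserve $p$ and reduce the use of another spoke, because there would then be two slack spokes. This has three consequences.

(a) *Every outcome consisting of $C$ and two spokes contains $e$.* Otherwise, replace one of its spokes by $e$.

(b) *Every detour in a gap touched by $e$ contains $e$.* Consider a detour around $I$ that avoids $e$, and let $u$ be the outer end of $e$. If $u$ is not interior to $I$, extend $I$ up to $u$ and use $e$ in place of the spoke on that side. This frees a spoke. If $u$ is interior to $I$, it divides $I$ into two paths. Replace the given detour and $C$ by detours around these two paths, using $e$ twice and each old spoke once. This increases $p$.

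(c) *If $\gamma$ is not touched by $e$, the probability $\pi(\gamma)$ of a detour in $\gamma$ is at most $\zeta(\gamma)$.* Assume $\pi(\gamma)>0$, and orient $\gamma$ from left to right. Among the holes of these detours, let $I_1=[a_1,b_1]$ have the rightmost left end, and let $I_2=[a_2,b_2]$ have the leftmost right end. They may coincide.

An edge $c\in I_1\cap I_2$ belongs to all these holes. If it is not slack, then $1-x(c)=\pi(\gamma)$, as required. So suppose that all edges of $I_1\cap I_2$, if any, are slack. Replace the two detours by the following two solutions:

- the detour around $[a_2,b_1]$ using the old spokes at $a_2$ and $b_1$;
- $C$ together with $e$ and the old spoke at $a_1$.

Only slack edges are used more often, $p$ is unchanged, and the spoke at $b_2$ is freed. This contradiction proves (c).

Every outcome other than $C$ has exactly two spokes. Counting those different from $e$, we obtain from (a)–(c)

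$$x(\delta(w)\setminus\{e\})=p+\sum_{\gamma\text{ not touched by }e}\pi(\gamma)\le p+\sigma(e).$$

This proves (1) for $e$, and shows that the hypothesis of (2) fails when $p<1$. Every other spoke $e'$ is not slack, so $x(e')\le p$. $\square$

We shall join solutions along 3-edge cutsets, as in Cornuéjols, Naddef and Pulleyblank [8] and in [4].

**Lemma 3.3.** *Let $\delta(X)$ be a 3-edge cutset and let $H$ be an edge set meeting it. If the restrictions of $H$ to the two graphs obtained by shrinking $X$ and $V\setminus X$ are 2-edge connected, then so is $H$.*

*Proof.* Consider the graph induced by $H$ on the nodes of $X$ that it covers. Each component is incident with at least two edges of $H\cap\delta(X)$, so there is only one component. The same holds for $V\setminus X$. Thus $H$ is connected, and each restriction arises by contracting a connected subgraph. A bridge of $H$ would remain a bridge in a restriction containing it. $\square$

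### 3.3. Proof of Theorem 3.1

Validity was shown in Section 2, and case (A) follows from Theorem 3.2. Assume (B), let $x$ satisfy the stated inequalities, and put $R=S\cap V(C)$.

If $|R|\le1$, there is no crossing edge, so $G\in\Gamma$ and $|S|=2$. By (1.1), the capacities $x$ admit a flow of value 2 between the terminals. Orient the edges along this flow. It is a convex combination of 0–1 flows of value 2, so $x$ carries a random solution.

Now let $|R|\ge2$. For an inner node $v$, obtain $G_v\in\Gamma$ by shrinking every component of $T-v$ that has more than one node. Let $R_v$ consist of the shrunk nodes and the remaining outer terminals. The edges at a shrunk node form a cut $N(t)$. By (B), every shrunk set meets $R$, and *each of the two outer edges at a shrunk node is by itself a gap of $R_v$*. Write $\sigma_v$ for the function $\sigma$ of $(G_v,R_v)$. It depends only on the values of $x$ on $C$.

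We shall lower $x$ on the inner edges so that Lemma 3.2 applies to every $G_v$, and then join the resulting solutions.

For each inner edge $t$, with $N(t)=\{t,c,c'\}$, put

$$x^0(t)=2-x(c)-x(c').$$

Put $x^0=x$ on all other edges. The random solution $J$ for $R$ given by Lemma 3.1 contains exactly two edges of $N(t)$. By part (2) of that lemma, $\Pr(t\in J)=x^0(t)$. Hence $0\le x^0\le x$, and $J$ is carried by $x^0$. Restricting $J$ to $G_v$ gives

$$y|_{E(G_v)}\in\mathrm{STECSP}(G_v,R_v)\qquad\text{whenever }x^0\le y\le x.\tag{3.2}$$

**Claim 3.1.** *If $t$ is an inner edge at $v$, then $x^0(\delta(v)\setminus\{t\})-\sigma_v(t)\ge x^0(t)$.*

*Proof.* List the gaps of $G_v$ in cyclic order as $\gamma_1,\dots,\gamma_q$, where $\gamma_1$ and $\gamma_q$ are touched by $t$. Choose in each $\gamma_i$ an edge attaining $\zeta(\gamma_i)$. For $i<q$, the arc between the $i$th and $(i+1)$st chosen edges contains one node of $R_v$. By (3.2), its spokes have $x^0$-value at least $\zeta(\gamma_i)+\zeta(\gamma_{i+1})$. Summing gives

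$$x^0(\delta(v)\setminus\{t\})\ge\zeta(\gamma_1)+\zeta(\gamma_q)+2\sigma_v(t)=x^0(t)+2\sigma_v(t).\qquad\square$$

For an inner node $u$ and an edge $t=uv$, define

$$\mu_u(t)=\begin{cases}x(t)&\text{if }v\text{ is outer or }v\in S,\\ \min\{x(t),\ \mu_v(\delta(v)\setminus\{t\})-\sigma_v(t)\}&\text{otherwise.}\end{cases}\tag{3.3}$$

The recursion moves away from $u$ in $T$, so it is well defined. Claim 3.1 and induction give $\mu_u(t)\ge x^0(t)$. Put

$$y(t)=\min\{\mu_u(t),\mu_v(t)\}$$

for each inner edge $t=uv$, and $y=x$ elsewhere. Then $x^0\le y\le x$.

**Claim 3.2.** *If $v\notin S$ and $t=uv$ is an inner edge, then $y(\delta(v)\setminus\{t\})-\sigma_v(t)\ge y(t)$.*

*Proof.* If $y=\mu_v$ on $\delta(v)\setminus\{t\}$, this follows from $y(t)\le\mu_u(t)$. Otherwise, some inner edge $t'=vv'\ne t$ satisfies $y(t')=\mu_{v'}(t')<\mu_v(t')\le x(t')$. By (3.3),

$$y(t')=\mu_v(\delta(v)\setminus\{t'\})-\sigma_v(t').$$

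Claim 3.1 for $t'$, together with $\mu_v\ge x^0$, yields

$$y(t')-x^0(t')\ge\mu_v(t)-x^0(t)\ge y(t)-x^0(t).$$

Claim 3.1 for $t$ now gives

$$y(\delta(v)\setminus\{t\})-\sigma_v(t)\ge x^0(t)+y(t')-x^0(t')\ge y(t).\qquad\square$$

**Claim 3.3.** *If $v$ is an inner terminal, then $y(\delta(v))\ge2$, and $y(\delta(v)\setminus\{e\})-\sigma_v(e)\ge1$ for all $e\in\delta(v)$.*

*Proof.* As $v\in S$, we have $y=\mu_v$ on $\delta(v)$. In each gap of each $G_u$, fix an edge attaining $\zeta$.

Start from the expression $\mu_v(\delta(v))$, with $W=\{v\}$ and $K=\emptyset$. Cutting the outer cycle of $G_v$ at its fixed edges gives a $W$-partition. Every part contains a terminal, and every shrunk set is a part by itself.

Suppose that the expression contains a term $\mu_u(t)<x(t)$, where $t=uu'$ leaves $W$. Replace this term by $\mu_{u'}(\delta(u')\setminus\{t\})-\sigma_{u'}(t)$, which has the same value. Add $u'$ to $W$, and add to $K$ the fixed edges occurring in $\sigma_{u'}(t)$. The component beyond $t$ was a part. Remove $u'$ from it and divide the rest at these new edges.

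Each new part contains a terminal, and each set beyond $t$ that is shrunk in $G_{u'}$ is again a part by itself. Moreover, the two parts adjacent to any edge of $K$ lie in one component of $T-v$. When no replacement remains possible,

$$y(\delta(v))=x(\delta(W))-\sum_{c\in K}(1-x(c)),$$

which is at least 2 by (2.3).

For the second assertion, start from $\mu_v(\delta(v)\setminus\{e\})-\sigma_v(e)$. Let $V_1$ be the component of $T-v$ entered by $e$, and let $K$ consist of the fixed edges occurring in $\sigma_v(e)$. These edges divide the rest of the outer cycle of $G_v$ into parts containing one node of $R_v$ each. Every shrunk set is a part by itself.

Perform the same replacements. The part $V_1$ is never changed, and $K$ remains the set of all edges $c_i$ not incident with $V_1$. The final expression is

$$x(\delta(W)\setminus\{e\})-\sum_{c\in K}(1-x(c)),$$

which is at least 1 by (2.2). $\square$

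By (3.2), we may apply Lemma 3.2 to $y$ on each $G_v$. We get a random 2-edge connected set $H_v$, carried by $y$ and covering $R_v$. By Claims 3.2 and 3.3, it always covers $v$ if $v\in S$. In every case, it covers $v$ with probability at least $y(t)$ for each inner edge $t$ at $v$.

For each such $t$, add $t$ to suitable outcomes covering $v$ until its probability is exactly $y(t)$. Do the same for the two crossing edges of $N(t)$, whose ends are always covered. All outcomes remain 2-edge connected.

The set $H_v$ omits at most one edge of $N(t)$, and it omits $e\in N(t)$ with probability $1-y(e)$. This determines the distribution of $H_v\cap N(t)$. So for $t=uv$, the sets $H_u\cap N(t)$ and $H_v\cap N(t)$ have the same distribution.

Root the tree of inner nodes, and sample each $H_v$ conditionally on agreeing with its parent on their common cutset. Each $H_v$ keeps its distribution, so the union $H$ is carried by $y\le x$. By repeated use of Lemma 3.3, $H$ is 2-edge connected. It covers all terminals, and therefore $x\in\mathrm{STECSP}(G,S)$. $\square$

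### 3.4. Facets

The graphs of $\mathcal H$ are 3-edge connected. Thus $E$ and all sets $E\setminus\{e\}$ are solutions, and the polytope has full dimension.

**Theorem 3.3.** *Let $G\in\mathcal H$, and let $S$ satisfy (A) or (B). Every nontrivial facet of $\mathrm{STECSP}(G,S)$ is defined by an inequality $ax\ge\alpha$ with $a\in\{0,1,2\}^E$.*

*Proof.* Only ring inequalities need attention. Those used in Lemma 3.1 come from cycles $Z$ of $D$ all of whose nodes are labelled. We show that each is implied by $x\ge0$ and a ring inequality with coefficients at most 2.

A labelled face with an edge in the $i$th gap has label $i$. A labelled face between parallel spokes is reached, along a shortest path, through the faces on one side of it, and these have the same label. So the faces with a given label are consecutive among the labelled faces on the Hamilton cycle of $D$. As $D$ is outerplanar, $Z$ respects this cyclic order. Hence each label $i$ occurring on $Z$ occupies a single subpath $L_i$, with ends $f_i$ and $g_i$.

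Let $P_i$ and $Q_i$ be the chosen shortest paths from $o_i$ to $f_i$ and to $g_i$. The left-hand side of the ring inequality is

$$\sum_i\big(x(P_i)+x(L_i)+x(Q_i)\big),$$

and paths with different indices are node-disjoint. The multigraph $P_i+L_i+Q_i$ is connected and Eulerian. It remains so if we delete two copies of every edge occurring three times. An Euler tour of the result contains three paths, with the same ends as $P_i,L_i,Q_i$, that together use each edge at most twice and no more often than before.

With the same set $F$, these new paths again form links $B_e$ and a dual edge set with even degrees, that is, a cut. They define the required ring inequality. $\square$

## 4. Facets with large coefficients

We now show that Theorems 3.1 and 3.3 fail for unrestricted terminal sets, and that no family with bounded coefficients can complete the description. Complicated facets are known to arise by projection for Steiner trees [9]. Our construction uses a linear image of a stable set polytope. Let $\varphi_1=\varphi_2=1,\varphi_3=2,\dots$ be the Fibonacci numbers.

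**Theorem 4.1.** *For every $n\ge2$, there is a cubic Halin graph $G_n$ on $8n+2$ nodes with the following property. If $S$ is its set of inner nodes, then $\mathrm{STECSP}(G_n,S)$ has a facet whose nonzero coefficients take exactly the values $\varphi_2,\dots,\varphi_{n+1}$.*

*Proof.* Let $D_n$ be the graph on $p_1,\dots,p_{n+1},q_1,\dots,q_n$ formed by the triangles

$$A_i=\{p_i,q_i,p_{i+1}\}\quad(1\le i\le n),\qquad A_i'=\{p_i,p_{i+1},q_{i+1}\}\quad(1\le i<n).$$

Gluing them in the order $A_1,A_1',A_2,\dots,A_n$ shows that $D_n$ is a triangulated polygon. It has $2n+1$ sides, among them all edges $p_iq_{i+1}$.

Take the cubic Halin graph with weak dual $D_n$. Its inner nodes correspond to the triangles, and its outer nodes to the sides. Replace the outer node of each side $\varepsilon$ by a triangle $\Delta_\varepsilon$, giving each of its three incident edges a different end. The result $G_n$ is a cubic Halin graph on $8n+2$ nodes. Each $\Delta_\varepsilon$ has one inner node and two outer nodes.

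Every node $f$ of $D_n$ is a face of $G_n$ with one outer edge $c_f$. Every edge $fg$ of $D_n$ corresponds to an inner edge $t_{fg}$, and $\{t_{fg},c_f,c_g\}$ is a Steiner cut. We show that

$$\sum_{i=1}^{n-1}\varphi_{i+1}\,x(\Delta_{p_iq_{i+1}})+x(c_{q_1})+\varphi_{n+1}\,x(c_{p_n})+\varphi_n\,x(c_{p_{n+1}})\ge2\varphi_{n+2}-2\tag{4.1}$$

defines a facet. Denote this inequality by $ax\ge\alpha$.

For a vector $b$ that vanishes on the inner edges and has a constant value $b_\varepsilon$ on each $\Delta_\varepsilon$, put

$$\hat b(f)=b(c_f)+\sum_{\varepsilon\ni f}b_\varepsilon,\qquad M_b=\sum_fb(c_f)+2\sum_\varepsilon b_\varepsilon.$$

The Fibonacci recurrence gives

$$\hat a(f)=\sum_{i:\,f\in A_i}\varphi_i,\qquad M_a-\sum_{i=1}^n\varphi_i=\alpha.\tag{4.2}$$

**Validity.** Let $H$ be a 2-edge connected solution, and put $U=\{f:c_f\notin H\}$. The Steiner cuts above show that $U$ is stable in $D_n$.

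The inner node of $\Delta_\varepsilon$ needs an edge of that triangle. If $U\cap\varepsilon=\emptyset$, all three of its nodes are covered and need such an edge. Thus $|H\cap\Delta_\varepsilon|\ge2-|U\cap\varepsilon|$. Since $U$ meets each $A_i$ at most once, (4.2) gives

$$a(H)\ge M_a-\hat a(U)\ge\alpha.$$

**Tight solutions.** For a stable set $U$ of $D_n$, let $H(U)$ be the union of the boundaries of the faces $f\in V(D_n)\setminus U$. It is a connected union of cycles containing all inner edges, so it is a solution. It contains $c_f$ exactly when $f\notin U$, and it has $2-|U\cap\varepsilon|$ edges in $\Delta_\varepsilon$. Hence it is tight for (4.1) whenever $U$ meets every $A_i$. This is the case for the stable sets

$$U_j=\{q_i:i<j\}\cup\{p_i:i>j,\ i-j\text{ odd}\},\qquad0\le j\le n+1.$$

Every node of $D_n$ belongs to some $U_j$. Every edge $fg$ lies in a triangle, so some $U_j$ contains the third node and avoids $f$ and $g$. For such a $U_j$ there are further tight solutions.

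- We may delete $t_{fg}$ from $H(U_j)$. Indeed, the boundaries of $f$ and $g$ then merge into one cycle.
- If $fg$ is a side, we may use any two edges of $\Delta_{fg}$. This follows from Lemma 3.3, since all three edges leaving that triangle are present.

**Uniqueness.** Suppose that $bx$ is constant on the tight solutions. The second modification shows that $b$ is constant on each $\Delta_\varepsilon$. Every edge is omitted by one of the tight solutions above. If $a(e)=0$, adding $e$ to that solution preserves tightness, so $b(e)=0$. Consequently, $b(H(U_j))=M_b-\hat b(U_j)$, and

$$\hat b(p_i)=b_{p_iq_{i+1}}=\hat b(q_{i+1})\qquad(1\le i<n).$$

Now compare $U_0$ with $U_2$, then $U_j$ with $U_{j+2}$ for $1\le j<n$, and finally $U_n$ with $U_{n+1}$. We obtain

$$\hat b(p_1)=\hat b(q_1),\qquad \hat b(p_{j+1})=\hat b(q_j)+\hat b(q_{j+1}),\qquad \hat b(p_{n+1})=\hat b(q_n).$$

With $\lambda=\hat b(q_1)$, these equations give $\hat b=\lambda\hat a$. The values of $b$ on the support of $a$ are $\hat b(q_1)$ and $\hat b(p_1),\dots,\hat b(p_{n+1})$, so $b=\lambda a$. As the polytope has full dimension, (4.1) defines a facet. $\square$

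Every linear description of $\mathrm{STECSP}(G_n,S)$ in the edge variables must therefore contain an inequality with two nonzero coefficients in the ratio $\varphi_{n+1}=2^{\Omega(|V(G_n)|)}$.

## 5. Algorithmic aspects

The optimization problem on Halin graphs was solved by Winter [14]. Our proofs give a direct separation procedure, extending the separation result for $\Gamma$ in [13].

**Corollary 5.1.** *Under the hypotheses of Theorem 3.1 or Theorem 3.2, the separation problem for $\mathrm{STECSP}(G,S)$ can be solved in polynomial time using minimum cuts, shortest paths and recursion (3.3).*

*Proof.* First test (1.1) and (1.2), which suffices when $|S|=2$. Then compute $D'$ and $z$ as in Lemma 3.1, and search for a violated odd cycle inequality by the shortest path method of [10, Section 9.1]. Such a cycle gives a violated ring inequality.

If there are inner terminals, compute (3.3) and test the assertions of Claim 3.3. If one fails, the replacements in its proof produce a violated inequality (2.2) or (2.3). If all tests succeed, the proofs of Section 3 show that $x$ lies in the polytope. $\square$

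## 6. Concluding remarks

We have described $\mathrm{STECSP}(G,S)$ on Halin graphs with multiple spokes under condition (A) or (B). In particular, coefficients 0, 1 and 2 suffice for the nontrivial facets if no inner node is a terminal, whatever the outer terminals are. They also suffice if all outer nodes are terminals, whatever the inner terminals are. When the terminals are exactly the inner nodes, exponential coefficients may be necessary.

The composition theorem [13, Theorem 4.1] applies to a 3-edge cutset all of whose endnodes are terminals. It states that the polytope is described by the union of the systems for the two shrunk graphs, with the shrunk nodes taken as terminals. The instances of Theorems 3.1 and 3.2 can now serve as pieces in this composition, in addition to series-parallel graphs.

We have not described the polytope for every terminal set in a Halin graph. The graphs of Section 4 have many inner terminals, and it remains open whether the coefficients can be bounded in terms of the number of inner terminals alone. The first case to consider is that of a single inner terminal.
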